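# Computational Limits of Stability Certification for Deep Neural Networks in Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedback loop that contains a deep neural network (DNN) is commonly certified by bounding the Lipschitz constant of the network or by imposing quadratic constraints on its neurons. These tests are conservative, and it is natural to ask how much better an efficient test could be. We answer this question for wide Gaussian DNNs in feedback with an array of identical linear units. For every 1-Lipschitz activation that vanishes at zero, we prove that the best decay rate obtainable from quadratic constraints equals the worst decay rate over rotations of the hidden layers. Under a standard hardness assumption for non-Gaussian component analysis, no polynomial-time algorithm certifies a better rate with width-independent overshoot. For saturating activations such as tanh, we locate the certification threshold at a loop gain of order $2^{-L/2}$, where $L$ is the depth. The loop itself remains globally stable up to a gain of at least $1/(L+2)$. Between these values, a stable random network cannot be efficiently distinguished from one with a trajectory that never converges.

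## 1. Introduction

Before a DNN is placed in a control loop, one would like a proof that the loop is stable. Zhou and Schoellig (2019) asked how such guarantees depend on the architecture. They estimated the Lipschitz constant of a Gaussian DNN by the product of the spectral norms of its layers and combined this estimate with a Lyapunov condition. The resulting guarantee deteriorates exponentially with depth. This leaves open whether the loss comes from the system, from the particular test, or from the need for the test to be efficient.

Later work sharpened both the estimates and the tests. Geuchen et al. (2023) and Dirksen et al. (2025) bounded the true Lipschitz constant of wide random ReLU networks. Such bounds hold with high probability, but they do not provide a way to check a given network. Checkable conditions are usually built from quadratic constraints (Megretski and Rantzer, 1997; Fazlyab et al., 2019; Yin et al., 2020), and Noori et al. (2024) strengthened them by coupling several time steps. Conditions of this type are known to be exact for certain enlarged classes of uncertainties (Megretski and Treil, 1993; Kharitenko and Scherer, 2024). Those converse results do not restrict an algorithm that knows the activation and all the weights.

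Existing negative results address other settings. Korda (2021) showed that stability with a neural controller is undecidable in the worst case. Soltanalian (2026) showed that exact ReLU verification remains hard when adversarial weights are perturbed. Goldwasser et al. (2022) and Bogdanov et al. (2026) constructed undetectable backdoors in feedforward models. To our knowledge, no earlier work determines the threshold for efficient stability certification of a loop containing a typical network.

In this work, we determine that threshold. The guiding principle is that an efficient verifier can do no better than to guard against every choice of the orthonormal bases in which the activations act. To prove this, we rotate the hidden layers, undetectably, so that a small set of neurons carries out a prescribed dynamical behaviour. Hiding a solution by an undetectable rotation is an idea of Bandeira et al. (2020), who applied it to a single quadratic form. Here the hidden object is a trajectory of a deep nonlinear loop that reuses its weights at every step.

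## 2. Preliminaries

We consider DNNs without biases,

$$
h_0=u,\qquad z_l=W_lh_{l-1},\qquad h_l=\phi(z_l)\quad(l=1,\dots,L),\qquad f(u)=W_{L+1}h_L,
$$

where $\phi$ acts element-wise, is 1-Lipschitz, and satisfies $\phi(0)=0$. The widths are $n_l=\gamma_ln$ for fixed positive integers $\gamma_0,\dots,\gamma_{L+1}$. In a *Gaussian DNN*, the weights are independent $\mathcal N(0,\sigma^2/n)$ variables. All parameters except $n$ are fixed, and "w.h.p." means with probability tending to one as $n\to\infty$.

The plant consists of $n$ copies of a linear unit $(\mathbf A,\mathbf B,\mathbf C)$, where $\mathbf A$ has spectral radius below one. The closed loop is

$$
x_{t+1}=(\mathbf A\otimes I_n)x_t+(\mathbf B\otimes I_n)f\big((\mathbf C\otimes I_n)x_t\big).\tag{1}
$$

It is *$(M,\mu)$-stable* if $\|x_t\|\le M\mu^t\|x_0\|$ for all $x_0$ and $t$.

A *certifier* for a property is an algorithm that reads the weights and never accepts weights that lack the property. The property is *efficiently certifiable* if some polynomial-time certifier accepts a Gaussian DNN w.h.p. Algorithms may use real arithmetic, Gaussian sampling, and standard matrix factorizations.

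A *hidden rotation* replaces each $W_l$ by $O_lW_lO_{l-1}^\top$, where the $O_l$ are orthogonal and $O_0$, $O_{L+1}$ are identities. It preserves the product of the weight matrices but generally changes $f$.

Our lower bounds rest on the following assumption, discussed in Sec. 5. Fix $\rho\in(0,1)$, and let

$$
y=\frac{\beta-\rho}{\sqrt\rho}+\sqrt\rho\,\chi,\qquad \beta\sim\mathrm{Bernoulli}(\rho),\quad \chi\sim\mathcal N(0,1),\tag{2}
$$

with $\beta$ and $\chi$ independent. This variable has mean zero and variance one. In the *null model*, $Y\in\mathbb R^{N\times m}$ has independent standard normal entries. In the *planted model*, a uniform unit vector $\xi\in\mathbb R^m$ is drawn first. The rows of $Y$ are then independent, with law (2) along $\xi$ and an independent standard Gaussian component on $\xi^\perp$.

**Assumption H (Hidden Direction).** *For every fixed $\rho\in(0,1)$ and every fixed integer ratio $N/m$, no polynomial-time algorithm distinguishes these two models with error probability tending to zero.*

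## 3. The Best Efficiently Certifiable Stability Guarantee

We state the results in this section and prove them in the appendices.

### 3.1. Quadratic Constraints at Large Width

Write $W_l/\sigma$ as an array of independent $n\times n$ blocks $X_\alpha$. Introduce two letters $\mathsf a_\alpha,\mathsf b_\alpha$ for each block. Let $\mathcal F$ be the real Hilbert space whose orthonormal basis consists of all finite words in these letters, including the empty word $\Omega$. Each letter also denotes the isometry that prepends it to a word. Distinct letters have orthogonal ranges. Set $\mathsf c_\alpha=\mathsf a_\alpha+\mathsf b_\alpha^*$.

**Theorem 1 (Strong Convergence; Voiculescu, 1991; Haagerup and Thorbjørnsen, 2005; Schultz, 2005).** *For every noncommutative polynomial $p$ and every fixed matrix $P$ of such polynomials, in probability,*

$$
\tfrac1n\operatorname{tr}p(X,X^\top)\to\langle\Omega,p(\mathsf c,\mathsf c^*)\Omega\rangle,
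\qquad
\|P(X,X^\top)\|\to\|P(\mathsf c,\mathsf c^*)\|.
$$

The real Gaussian case is due to Schultz; see Male (2012) for the extension to matrix coefficients. Replacing $\mathbb R^n$ by $\mathcal F$ and $X_\alpha$ by $\mathsf c_\alpha$ in the linear part of (1) gives the *limit model*.

Fix a horizon $T$. A *signal* $v$ consists of a state $x_0$ and arbitrary hidden outputs $h_{l,t}$, for $1\le l\le L$ and $0\le t<T$. The linear equations of the loop determine the preactivations $z_{l,t}$ and the states $x_1,\dots,x_T$. We do not require $h=\phi(z)$. Let $\Sigma_l(v)$ be the Gram matrix of the $2T$ vectors $z_{l,0},\dots,z_{l,T-1},h_{l,0},\dots,h_{l,T-1}$.

On a true trajectory, $\Sigma_l$ is a sum of one rank-one term per neuron. It therefore belongs to the convex cone

$$
\mathcal C_T=\operatorname{cone}\{pp^\top:\ p=(\zeta,\phi(\zeta)),\ \zeta\in\mathbb R^T\}.
$$

A *multiplier* is a symmetric matrix $\Pi$ with $\langle\Pi,\Sigma\rangle\ge0$ for all $\Sigma\in\mathcal C_T$. Define $\kappa_T$ as the infimum of all $\kappa>0$ for which there are multipliers $\Pi_1,\dots,\Pi_L$ and $\varepsilon>0$ such that

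$$
\|x_T\|^2-\kappa^2\|x_0\|^2+\sum_{l=1}^L\langle\Pi_l,\Sigma_l(v)\rangle\le-\varepsilon\|v\|^2\tag{3}
$$

for every signal of the limit model. This is the time-lifted quadratic-constraint test, with a single multiplier shared by all neurons of a layer.

### 3.2. Optimality for General Activations

Let $\Lambda_T(W)$ be the supremum of $\|x_T\|/\|x_0\|$ over all nonzero initial states of (1) and all hidden rotations of $W$.

**Theorem 2 (Optimal Certifiable Decay Rate).** *Consider any activation, architecture, and plant as in Sec. 2.*

1. *For a Gaussian DNN, $\Lambda_T(W)\to\kappa_T$ in probability. Moreover, $\mu_*:=\lim_T\kappa_T^{1/T}$ exists and equals $\inf_T\kappa_T^{1/T}$.*
2. *If $\mu>\mu_*$, then $(M,\mu)$-stability is efficiently certifiable for some constant $M$.*
3. *If $0<\mu<\mu_*$ and Assumption H holds, then $(M,\mu)$-stability is not efficiently certifiable for any constant $M$.*

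Under Assumption H, exponential stability with width-independent constants is thus efficiently certifiable if and only if $\mu_*<1$. Part 3 places no restriction on the method. It covers neuron-dependent multipliers, sum-of-squares programs, learned Lyapunov functions, and branch-and-bound, as long as the whole procedure runs in polynomial time.

### 3.3. The Threshold as a Function of Depth

For the rest of the main text, all widths equal $n$, so each unit has one input and one output. Define its transfer function and the *loop gain* by

$$
G(\lambda)=\mathbf C(\lambda I-\mathbf A)^{-1}\mathbf B,
\qquad
g=\sigma^{L+1}\|G\|_\infty,
$$

where $\|G\|_\infty=\max_{|\lambda|=1}|G(\lambda)|$. There is now one operator $\mathsf c_l$ per layer. Set

$$
\pi(u)=\langle u_1,\mathsf c_1\mathsf c_{L+1}u_L\rangle\prod_{l=2}^L\langle u_l,\mathsf c_lu_{l-1}\rangle,
\qquad
K_L=\sup_{\|u_1\|=\dots=\|u_L\|=1}|\pi(u)|.\tag{4}
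$$

We call $\phi$ *saturating* if it is also bounded and satisfies $\phi'(0)=1$ and $s\phi(s)\ge0$ for all $s$. Examples are tanh, hard tanh, and softsign.

**Theorem 3 (Sharp Threshold and Undetectable Instability).** *We have*

$$
2^{L/2}\le K_L\le\sqrt{2e}\;2^{L/2}.
$$

1. *If $s\phi(s)\ge0$ for all $s$ and $g<1/K_L$, then $\mu_*<1$. In particular, global exponential stability is efficiently certifiable.*
2. *Suppose that $\phi$ is saturating and $1/K_L<g<1$. For suitable fixed $\rho$ and $N/m$, there is a randomized polynomial-time map from matrices $Y$ to networks with the following properties. In the null model, its output is exactly a Gaussian DNN. In the planted model, w.h.p. the origin of (1) is locally exponentially stable, but some trajectory does not converge to it.*

*Consequently, under Assumption H, even global attractivity of the origin is not efficiently certifiable in case 2.*

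Part 1 is a circle-criterion argument and uses only the sector inequality $\phi(s)^2\le s\phi(s)$. Part 2 shows that, for saturating activations, no further knowledge of the activation or the plant improves the threshold. Its conclusion involves no decay rate or overshoot bound.

The following auxiliary estimate shows that the loop is often stable where certification fails. We do not claim that it is sharp.

**Proposition 4 (Stability of the Gaussian Loop).** *If $\phi$ is saturating or is the ReLU, and $g<1/(L+2)$, then w.h.p. the Gaussian loop is globally exponentially stable with width-independent constants.*

The interval $1/K_L<g<1/(L+2)$ is nonempty for every $L\ge7$, and the ratio of its endpoints grows exponentially with depth.

## 4. Examples

### 4.1. A First-Order Plant

Consider the Euler discretization of $\dot x=-ax+f(x)$ with step at most $1/a$. This is the isotropic case of the control example of Zhou and Schoellig (2019), and $g=\sigma^{L+1}/a$. For tanh, our results give the following comparison.

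| Guarantee | Range of $g$ | Limit of the bound on $\sigma$ as $L\to\infty$ |
|---|---|---|
| Product of spectral norms | $g<2^{-(L+1)}$ | $1/2$ |
| Best efficient certificate (under Assumption H) | $g<1/K_L\asymp2^{-L/2}$ | $1/\sqrt2$ |
| True stability (sufficient condition) | $g<1/(L+2)$ | $1$ |

A better test recovers half of the exponent lost by the product of norms. Under Assumption H, the other half cannot be recovered efficiently.

### 4.2. Stability Certification Differs from Lipschitz Certification

For the ReLU, the threshold depends on more than $\|G\|_\infty$.

**Proposition 5 (ReLU Loops).** *Let $\phi$ be the ReLU.*

1. *If $\sigma^{L+1}|G(1)|>1/K_L$, then $\mu_*>1$.*
2. *Let $L=1$ and $\sigma^2<2$. For all sufficiently small $\epsilon>0$, the loop $x_{t+1}=-(1-\epsilon)x_t+\epsilon f(x_t)$ has $\mu_*<1$.*

By part 1 and Theorem 3, the ReLU threshold is $1/K_L$ whenever the plant gain peaks at zero frequency. Now compare the two loops $x_{t+1}=\pm(1-\epsilon)x_t+\epsilon f(x_t)$ with $L=1$, $1/\sqrt2<\sigma^2<2$, and small $\epsilon$. They have the same network and the same plant gain $\|G\|_\infty=1$, so a small-gain test treats them identically even if it is given the exact Lipschitz constant. Yet $\mu_*>1$ for the plus sign and $\mu_*<1$ for the minus sign.

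## 5. Discussion of the Assumptions

Assumption H is unproved. It concerns non-Gaussian component analysis with two matching moments and a linear number of samples. The known efficient methods need on the order of $m^{3/2}$ samples. Evidence for hardness comes from statistical-query lower bounds (Diakonikolas et al., 2017) and from low-degree lower bounds for closely related planted-vector problems (Mao and Wein, 2021). With a Boolean hidden direction, sum-of-squares lower bounds hold up to $m^{3/2-\varepsilon}$ samples (Diakonikolas et al., 2024). The Gaussian term in (2) excludes the known lattice attacks on discrete distributions. We use the assumption only to pass from our reductions to statements about all efficient algorithms. Everything else is unconditional.

Our model has discrete time, fixed depth, zero biases, and a plant whose dimension is proportional to the width. The results do not cover trained weights or low-dimensional plants. For general activations, Theorem 2 excludes certificates with width-independent constants. We prove the stronger statement about global attractivity only in the setting of Theorem 3.

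## 6. Conclusion

For wide Gaussian DNNs in feedback, quadratic constraints describe exactly the worst behaviour over hidden rotations. Under Assumption H, they also give the best decay rate that any efficient method can certify. For deep tanh networks, the certifiable loop gain is exponentially smaller than the gain that the loop tolerates. Better guarantees therefore require structure in the weights, or information about how they were generated.

## Appendix A. Proof of Theorem 2

We use standard Gaussian matrix estimates, the Hanson–Wright, Chevet, and Sudakov–Fernique inequalities, and concentration on Gaussian space and the rotation group (Vershynin, 2018). Constants $c,C>0$ never depend on $n$.

Let $\mathcal P_J$ be the space of finitely supported vectors in $\mathcal F\otimes\mathbb R^J$. The operators of the limit model act on the first factor.

### A.1. Planting Vectors of the Limit Model

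**Lemma 6 (Planting).** *Fix orthonormal vectors $e_l^1,\dots,e_l^k\in\mathcal P_J^{\gamma_l}$ for each hidden layer, a finite-dimensional subspace $\mathcal V\subset\mathcal P_J$, and $\eta>0$. Let $\rho$ be sufficiently small and let the integer $D$ be sufficiently large. Put $m=\lfloor n/D\rfloor$ and $N=k\sum_{l=1}^Ln_l$.*

*There is a randomized polynomial-time algorithm that takes $Y\in\mathbb R^{N\times m}$, samples a Gaussian DNN $W^0$, and outputs a hidden rotation $W$ of it. In the null model, $W$ is exactly Gaussian.*

*In the planted model, there are linear maps $\iota$ from the finitely supported states and layer vectors of the limit model to those of the network $W$. They commute with the plant and weight matrices. There are also vectors $y_l^j\in\mathbb R^{n_l}$, and the following hold.*

1. *W.h.p., $|\langle\iota u,\iota v\rangle-\langle u,v\rangle|\le\eta\|u\|\|v\|$ for all $u,v$ in the same state or layer space whose components lie in $\mathcal V$.*
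2. *W.h.p., each layer has disjoint sets $S_l^1,\dots,S_l^k$ such that both $\iota e_l^j$ and $y_l^j/\sqrt{n_l}$ are within $\eta$ of $\mathbf 1_{S_l^j}/\sqrt{\rho n_l}$.*
3. *Conditionally on all $y_l^j$, the law of $W$ is invariant under hidden rotations that fix these vectors.*

**Proof.** Applying a monomial in $\mathsf c,\mathsf c^*$ to $\Omega$ gives the corresponding word in $\mathsf a,\mathsf b$ plus shorter words. Hence every $v\in\mathcal P_J$ has a unique representation $v=(p_j(\mathsf c,\mathsf c^*)\Omega)_{j\le J}$.

Let $X$ denote the blocks of $W^0/\sigma$. Draw independent matrices $\Gamma_j\in\mathbb R^{n\times m}$ with $\mathcal N(0,1/n)$ entries, and set

$$
\Phi(v)=\sum_{j=1}^Jp_j(X,X^\top)\Gamma_j.
$$

Extend $\Phi$ to tuples by stacking. Then $\Phi(\mathsf c_\alpha v)=X_\alpha\Phi(v)$.

For fixed $u,v$, we have $\Phi(u)^\top\Phi(v)=\Gamma^\top B\Gamma$, where $\Gamma$ stacks the $\Gamma_j$ and $B$ is independent of $\Gamma$. Theorem 1 gives $\|B\|\le C$ w.h.p. and $\operatorname{tr}B/n\to\langle u,v\rangle$. The Hanson–Wright inequality and a net of the unit sphere in $\mathbb R^m$ give, w.h.p.,

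$$
\|\Phi(u)^\top\Phi(v)-\langle u,v\rangle I_m\|\le C_{u,v}D^{-1/2}.\tag{5}
$$

Let $F_l\in\mathbb R^{n_l\times km}$ be an orthonormal polar factor of $[\Phi(e_l^1),\dots,\Phi(e_l^k)]$. Split the rows of $Y$ into blocks $Y_l^j\in\mathbb R^{n_l\times m}$, and let $Q_l$ be the polar factor of $Y_l=[Y_l^1,\dots,Y_l^k]$. Draw $O_l$ uniformly among the orthogonal matrices with $O_lF_l=Q_l$, and output $W_l=O_lW_l^0O_{l-1}^\top$.

In the null model, the $Q_l$ are independent uniform frames, independent of $(W^0,\Gamma)$. The $O_l$ are therefore independent Haar matrices, independent of $W^0$. Thus $W$ is Gaussian.

In the planted model, define $\iota v=O_l\Phi(v)\xi$ on layer $l$ and $\iota v=\Phi(v)\xi$ on states. These maps commute with the plant and the weights. Property 1 follows from (5) applied to a basis of $\mathcal V$.

Set $y_l^j=Y_l^j\xi$. In a basis of $\mathbb R^m$ containing $\xi$, the matrix $Y_l$ consists of the $k$ columns $y_l^j$ and independent Gaussian columns. The law of large numbers and Gaussian singular-value bounds give $\|Y_l^\top Y_l/n_l-I\|\le C\sqrt{k/D}$ w.h.p., with $C$ independent of $\rho$. Together with (5), this yields

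$$
\|\iota e_l^j-y_l^j/\sqrt{n_l}\|=O(D^{-1/2}).
$$

Let $S_l^j$ be the set of rows at which the Bernoulli variable in (2) equals one in block $j$ and zero in every other block of layer $l$. By the law of large numbers,

$$
\big\|y_l^j/\sqrt{n_l}-\mathbf 1_{S_l^j}/\sqrt{\rho n_l}\big\|\le\sqrt{2\rho}+\sqrt{k\rho}+o(1).
$$

This proves property 2.

Finally, given $\xi$ and the $y_l^j$, the law of $Y_l$ is unchanged by left multiplication with an orthogonal matrix $H_l$ that fixes the $y_l^j$. This operation replaces $Q_l$ by $H_lQ_l$ and $O_l$ by $H_lO_l$, which proves property 3. ∎

### A.2. From an Infeasible Test to a Trajectory

**Lemma 7.** *Suppose that (3) is infeasible at $\kappa$. For every sufficiently small $\varepsilon>0$, there are $J$ and a unit signal $v$ with components in $\mathcal P_J$ such that*

$$
\|x_T\|^2\ge\kappa^2\|x_0\|^2-\varepsilon,
\qquad
\operatorname{dist}(\Sigma_l(v),\mathcal C_T)\le\varepsilon\ \text{ for all }l,
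\qquad
\|x_0\|\ge c_T.
$$

*Here $c_T>0$ does not depend on $\varepsilon$ or $\kappa$.*

**Proof.** Let $\mathcal D$ be the set of tuples $(\|x_T\|^2-\kappa^2\|x_0\|^2,\Sigma_1,\dots,\Sigma_L)$ arising from such unit signals, over all $J$. It is bounded, and direct sums show that it is convex.

Suppose that $\mathcal D$ has positive distance from the cone $[0,\infty)\times\mathcal C_T^L$. Strict separation gives a functional $(q,\Pi_1,\dots,\Pi_L)$ that is nonnegative on the cone and at most a negative constant on $\mathcal D$. Thus $q\ge0$ and each $\Pi_l$ is a multiplier. Since $\mathcal D$ is bounded, we may increase $q$ slightly and then divide by it. By density, this gives (3), a contradiction. The first two assertions follow.

Since $|\phi(s)|\le|s|$, the second assertion implies $\|h_{l,t}\|^2\le\|z_{l,t}\|^2+2\varepsilon$. Induction over times and layers gives $1=\|v\|^2\le C_T(\|x_0\|^2+\varepsilon)$, which proves the third. ∎

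Since $\|x_T\|$ is bounded on unit signals, the lemma also shows that $\kappa_T<\infty$.

**Lemma 8.** *Let $0<\kappa'<\kappa_T$. The data in Lemma 6 can be chosen so that, in the planted model, w.h.p. some trajectory of (1) satisfies $\|x_T\|>\kappa'\|x_0\|$.*

**Proof.** Fix $\kappa\in(\kappa',\kappa_T)$ and take $v$ from Lemma 7. Approximate each $\Sigma_l$ by a finite positive combination of generators of $\mathcal C_T$. Round the coefficients to multiples of $\nu\gamma_l$, for a sufficiently small common $\nu>0$. After repeating generators and adding zero rows, we obtain matrices $Z_l\in\mathbb R^{k\times2T}$, with a common $k\ge2T$, such that

$$
\|\Sigma_l-\nu\gamma_lZ_l^\top Z_l\|\le2\varepsilon.
$$

Every row of $Z_l$ has the form $(\zeta,\phi(\zeta))$.

Let $V_l$ have columns $z_{l,t},h_{l,t}$, so that $V_l^*V_l=\Sigma_l$. Use polar decomposition and the inequality $\|P^{1/2}-Q^{1/2}\|\le\|P-Q\|^{1/2}$ for positive semidefinite matrices. We obtain orthonormal, finitely supported vectors $e_l^1,\dots,e_l^k$ with

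$$
\big\|V_l-\sqrt{\nu\gamma_l}\,[e_l^1,\dots,e_l^k]Z_l\big\|\le\sqrt{2\varepsilon}.
$$

Apply Lemma 6 with $\mathcal V$ containing the components of these vectors, of the columns of $V_l$, and of the states. Choose $\eta$ sufficiently small in terms of $\varepsilon$ and these data. Put $s=\sqrt{\rho n/\nu}$.

The signal $s\,\iota v$ satisfies the linear equations of the planted loop exactly. Moreover, $s\,\iota V_l$ is within $Cs\sqrt\varepsilon$ of $[\mathbf 1_{S_l^1},\dots,\mathbf 1_{S_l^k}]Z_l$. Every row of the latter matrix has the form $(\zeta,\phi(\zeta))$, because the sets are disjoint and $\phi(0)=0$. Hence

$$
\|s\,\iota h_{l,t}-\phi(s\,\iota z_{l,t})\|\le Cs\sqrt\varepsilon.
$$

The weight matrices have bounded norms w.h.p. By induction over times and layers, the true trajectory from $s\,\iota x_0$ ends within $C_Ts\sqrt\varepsilon$ of $s\,\iota x_T$. The constant $C_T$ is independent of $\varepsilon$, and $\|x_0\|\ge c_T$. Taking $\varepsilon$ small proves the claim. ∎

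### A.3. Completing the Proof

Let $\kappa>\kappa_T$, and fix multipliers satisfying (3). At finite width, the left side of (3) is a quadratic form whose matrix has polynomial entries in $X,X^\top$. Theorem 1, applied after adding a large multiple of the identity, shows that this matrix is negative definite w.h.p.

Whenever it is negative definite, every true trajectory satisfies $\|x_T\|\le\kappa\|x_0\|$, because the multiplier terms are nonnegative. A hidden rotation conjugates the matrix by an orthogonal matrix. Hence $\Lambda_T\le\kappa$ w.h.p.

Conversely, the network in Lemma 8 is a hidden rotation of the Gaussian network $W^0$. Thus $\Lambda_T(W^0)>\kappa'$ w.h.p. for every $0<\kappa'<\kappa_T$. This proves convergence. Since $\Lambda_{T+T'}\le\Lambda_T\Lambda_{T'}$, the sequence $\kappa_T$ is submultiplicative, and part 1 follows.

For part 2, choose $T$ with $\kappa_T<\mu^T$. The certifier checks the matrix inequality above with $\kappa=\mu^T$, and checks that all $\|W_l\|$ are below a fixed large constant. The multipliers do not depend on $n$, so this takes polynomial time. The first check controls times divisible by $T$, and the second controls the times in between.

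For part 3, choose $T$ with $M\mu^T<\mu_*^T\le\kappa_T$. Given $Y$, set $n=Dm$, apply Lemma 8 with $\kappa'=M\mu^T$, and run the supposed certifier on the output. It accepts w.h.p. in the null model and must reject w.h.p. in the planted model. The ratio $N/m$ is fixed, so this contradicts Assumption H. ∎

## Appendix B. Proof of Theorem 3

We use two properties of the operators $\mathsf c_l$. First, their entries in the word basis are nonnegative. Second, $\mathsf b_i^*\mathsf a_j=0$ for all $i,j$, so

$$
\mathsf c_{i_1}\cdots\mathsf c_{i_r}=\sum_{j=0}^r\mathsf a_{i_1}\cdots\mathsf a_{i_j}\mathsf b^*_{i_{j+1}}\cdots\mathsf b^*_{i_r}.
$$

For $r\ge1$, it follows that

$$
\|\mathsf c_{i_1}\cdots\mathsf c_{i_r}\|\le r+1,
\qquad
\langle\Omega,\mathsf c_{i_1}\cdots\mathsf c_{i_r}\Omega\rangle=0.\tag{6}
$$

### B.1. Bounds on $K_L$

For unit vectors $u_l$, set $p_l=\|\mathsf a_l^*u_l\|$ and $q_l=\|\mathsf b_{l+1}^*u_l\|$. Then $p_l^2+q_l^2\le1$. The first factor of (4) is at most $(1+p_1)(1+q_L)$ in modulus, and the others are at most $p_l+q_{l-1}$. With $q_0=p_{L+1}=1$, the arithmetic–geometric mean inequality gives

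$$
|\pi(u)|^2\le\prod_{l=1}^{L+1}2(p_l^2+q_{l-1}^2)\le\Big(\frac{2(L+2)}{L+1}\Big)^{L+1}\le e\,2^{L+1}.
$$

For the lower bound, put $\tilde{\mathsf a}_1=\mathsf a_1\mathsf a_{L+1}$ and $\tilde{\mathsf b}_1=\mathsf b_{L+1}\mathsf b_1$. For $2\le l\le L$, put $\tilde{\mathsf a}_l=\mathsf a_l$ and $\tilde{\mathsf b}_l=\mathsf b_l$. These $2L$ isometries have orthogonal ranges. With layer indices taken modulo $L$, define

$$
u_l^0=\Omega,\qquad u_l^{j+1}=\big(\tilde{\mathsf a}_lu_{l-1}^j+\tilde{\mathsf b}_{l+1}u_{l+1}^j\big)/\sqrt2.
$$

For each $l$, these vectors are orthonormal. Let $u_l=r^{-1/2}\sum_{j<r}u_l^j$. We have

$$
\langle u_l^{j+1},\tilde{\mathsf a}_lu_{l-1}^j\rangle=\langle u_l^j,\tilde{\mathsf b}_l^*u_{l-1}^{j+1}\rangle=1/\sqrt2,
$$

and all other contributions to (4) are nonnegative. Each of its $L$ factors is therefore at least $\sqrt2(1-1/r)$. Letting $r\to\infty$ gives $K_L\ge2^{L/2}$.

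### B.2. Certification Below the Threshold

Assume $gK_L<1$. Let $0<\kappa<\kappa_T$, and take the signal from Lemma 7. In this subsection, $C$ is independent of $T$, while $O(\cdot)$ terms may depend on $T$. The sector inequality gives

$$
\|h_{l,t}\|^2\le\langle h_{l,t},z_{l,t}\rangle+O(\varepsilon).
$$

Fix $t_0<T$, and stack the times $t_0\le t<T$ into vectors $h_l,z_l$. Then

$$
z_1=\sigma^2(\mathsf c_1\mathsf c_{L+1}\otimes\mathcal G)h_L+r,
$$

where $\mathcal G$ is the truncated convolution of the plant, $\|\mathcal G\|\le\|G\|_\infty$, and $\|r\|\le C\|x_{t_0}\|$.

Replace the coefficient of each word in $h_l$ by its norm, and normalize to obtain a unit vector $u_l\in\mathcal F$. If $h_l=0$, take $u_l=\Omega$. Because the operators have nonnegative entries,

$$
\begin{aligned}
\|h_1\|&\le\sigma^2\|G\|_\infty\langle u_1,\mathsf c_1\mathsf c_{L+1}u_L\rangle\|h_L\|+C\|x_{t_0}\|+O(\sqrt\varepsilon),\\
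\|h_l\|&\le\sigma\langle u_l,\mathsf c_lu_{l-1}\rangle\|h_{l-1}\|+O(\sqrt\varepsilon)\qquad(l\ge2).
\end{aligned}
$$

Chaining these inequalities gives $(1-gK_L)\|h_L\|\le C\|x_{t_0}\|+O(\sqrt\varepsilon)$. Stability of the plant then yields

$$
\sum_{t=t_0}^T\|x_t\|^2\le C\|x_{t_0}\|^2+O(\varepsilon).
$$

Keep only the last term on the left, sum over $t_0<T$, and apply the inequality once more with $t_0=0$. We obtain $T\|x_T\|^2\le C^2\|x_0\|^2+O(\varepsilon)$. Letting $\varepsilon\to0$ shows that $\kappa_T\le C/\sqrt T$. Hence $\mu_*<1$, which proves part 1.

### B.3. Instability Above the Threshold

Assume that $\phi$ is saturating and $1/K_L<g<1$. We will plant a small subsystem that is unstable when its neurons saturate, and then show that this prevents global convergence.

**Step 1: the linearized loop.** For $\tau\in\mathbb C$, define

$$
\mathcal L(\tau)h=(\tau W_1W_{L+1}h_L,\ W_2h_1,\dots,W_Lh_{L-1}).
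$$

By (6), in the limit model,

$$
\|\mathcal L(\tau)^{jL}\|\le(j(L+1)+1)\,|\tau\sigma^{L+1}|^j.\tag{7}
$$

Choose $r_0<1$, larger than the spectral radius of $\mathbf A$, such that $\sigma^{L+1}\sup_{|\lambda|\ge r_0}|G(\lambda)|<1$. Then

$$
\widehat R(\lambda)=-\sum_{j\ge1}\mathcal L(G(\lambda))^j=\sum_{t\ge0}R(t)\lambda^{-t}
$$

is bounded and analytic on $|\lambda|\ge r_0$, and $\|R(t)\|\le Cr_0^t$.

The same bounds hold w.h.p. at finite width, simultaneously for all hidden rotations. To see this, apply Theorem 1 to one sufficiently large power in (7) and use submultiplicativity. Write $R_n(t)$ for the finite-width coefficients. In particular, the linearization of (1) has no eigenvalue with $|\lambda|\ge r_0$, so the origin is locally exponentially stable.

Since $G(\infty)=0$ and $\mathcal L(0)$ is nilpotent, each block of $R_n(t)$ is a finite combination of nonempty products of weights, without transposes. By (6) and Theorem 1, the normalized traces of its diagonal blocks tend to zero.

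For any signal with $x_0=0$, the linear equations of the loop are equivalent to the convolution identity

$$
z=R_n*(z-h).\tag{8}
$$

**Step 2: a finite unstable subsystem.** The set

$$
\{\lambda:\ |\lambda|>1,\ \sigma^{L+1}|G(\lambda)|K_L>1\}
$$

is open and nonempty. Its image under the nonconstant function $G$ is open, whereas the image of the unit circle has measure zero. We can therefore choose $\lambda_0$ in this set such that $\tau_0=G(\lambda_0)$ is not attained by $G$ on the unit circle.

Work in $\mathcal H=\mathcal F\otimes\mathbb C^2$, with inner products linear in the second argument. There are finitely supported unit vectors $u_l\in\mathcal H$ with

$$
\tau_0\sigma^{L+1}\pi(u)=1.\tag{9}
$$

Indeed, start with vectors in the first copy of $\mathcal F$ that nearly attain $K_L$. Replacing $u_1$ by $\sqrt q\,u_1\oplus\sqrt{1-q}\,\Omega$ multiplies $\pi$ by $q\in[0,1]$. Multiplying every word by $e^{i\vartheta(\#\mathsf a_1-\#\mathsf b_1)}$ multiplies $\pi$ by $e^{-i\vartheta}$. These two operations give (9).

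Choose an integer $N_0$ that exceeds by at least two the length of every word occurring in the $u_l$. Let $\mathcal E_l$ be the orthogonal complement of $u_l$ in the subspace of $\mathcal H$ spanned by words of length at most $N_0$. Let $P_{\mathcal E}$ project onto $\bigoplus_l\mathcal E_l$.

We claim that, for $|\lambda|\ge1$, the equation $w=P_{\mathcal E}\widehat R(\lambda)w$ has a nonzero solution exactly when $G(\lambda)=\tau_0$. Put $\tau=G(\lambda)$, $z=\widehat R(\lambda)w$, and $h=z-w$. Then $w=(\mathcal L(\tau)-I)h$ is an invertible change of variables, and the equation becomes

$$
h=(I-P_{\mathcal E})\mathcal L(\tau)h.
$$

Let $P_>$ project onto words longer than $N_0$. The short-word part of $h_l$ is a multiple of $u_l$, so the choice of $N_0$ gives $P_>h=P_>\mathcal L(\tau)P_>h$. The operator on the right is dominated entrywise by $\mathcal L(|\tau|)$, whose spectral radius is below one by (7). Hence $P_>h=0$, and $h_l=\alpha_lu_l$. The remaining equations are

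$$
\alpha_1=\tau\sigma^2\langle u_1,\mathsf c_1\mathsf c_{L+1}u_L\rangle\alpha_L,
\qquad
\alpha_l=\sigma\langle u_l,\mathsf c_lu_{l-1}\rangle\alpha_{l-1}\quad(l\ge2).\tag{10}
$$

By (9), they have a nonzero solution exactly when $\tau=\tau_0$. This proves the claim.

Now regard $\mathcal H$ as the real space $\mathcal F\otimes\mathbb R^4$, and choose a real orthonormal basis $e_l^1,\dots,e_l^k$ of each $\mathcal E_l$. Put $d=kL$, and let $\Theta(t)\in\mathbb R^{d\times d}$ be the compression of $R(t)$ to these bases. Its complexification is the direct sum of the complex compression and its conjugate. Thus $I-\widehat\Theta(\lambda)$ is invertible on the unit circle and singular at $\lambda_0$.

We record the resulting constants. The inverse of $I-\widehat\Theta$ is analytic near the unit circle, so the norms of its Laurent coefficients have a finite sum $C_1$. Let $\ell$ be a unit left null vector of $I-\widehat\Theta(\lambda_0)$, and set $C_0=\sqrt d\,\|\phi\|_\infty+1$. Choose $\omega_\star\in\mathbb R^d$ and define $M_0$ so that

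$$
|\ell^*\omega_\star|>\frac{C_0}{1-|\lambda_0|^{-1}},
\qquad
M_0=4C_1(C_0+\|\omega_\star\|)+2.\tag{11}
$$

These constants are all fixed before we choose the planting accuracy.

**Step 3: sparse signals interact only through the planted subsystem.** Plant the vectors $e_l^j$ using Lemma 6. Put $s=\sqrt{\rho n}$, and let $E\in\mathbb R^{Ln\times d}$ have columns $\mathbf 1_{S_l^j}/s$. For a matrix $B$, let $\|B\|_\delta$ be the supremum of $|u^\top Bv|$ over unit vectors with at most $\delta n$ nonzero entries each.

We claim that for every $\varepsilon>0$ there is $\delta>0$ such that, for suitable $\mathcal V$ and all sufficiently small $\eta$ in Lemma 6, w.h.p.

$$
\|E^\top E-I\|\le\varepsilon,
\qquad
\sum_{t\ge0}\|R_n(t)-E\Theta(t)E^\top\|_\delta\le\varepsilon.\tag{12}
$$

By the exponential decay in Step 1, it suffices to treat finitely many $t$. Include the components of $e_l^j$ and of $R(t)e_l^j$ in $\mathcal V$ for these times. Let $P$ project, layer by layer, onto the span of the $y_l^j$. By properties 1 and 2 of Lemma 6, the norms of $E^\top E-I$ and $PR_n(t)P-E\Theta(t)E^\top$ are $O(\eta)$.

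It remains to bound $B=R_n(t)-PR_n(t)P$. By property 3, $B$ has the same law as $HBH^\top$. Here $H$ is block diagonal, fixes the range of $P$, and acts on its complement by an independent uniform rotation in each layer.

Condition on $B$ and $P$, and fix unit vectors $u,v$. The mean of $u^\top HBH^\top v$ is

$$
\sum_{l=1}^L\frac{\operatorname{tr}\big((I-P_l)R_n(t)_{ll}\big)}{n-k}\,u_l^\top(I-P_l)v_l=o(1),
$$

by Step 1. As a function of $H$, this quantity is $2\|B\|$-Lipschitz in the Frobenius norm. Its deviation from the mean therefore exceeds $a$ with probability at most $Ce^{-cna^2}$. Quarter-nets for all pairs of sparse supports contain at most $e^{Cn\delta\log(e/\delta)}$ pairs of vectors in total. A union bound proves (12) for small $\delta$. This choice of $\delta$ does not depend on $\eta$, $\rho$, or $D$.

**Step 4: a nonconvergent trajectory.** Define $\psi(a)=a-\phi(a)$ and $\Psi(z)=\psi(sz)/s$. The map $\Psi$ is 2-Lipschitz, and $\Psi(E\zeta)=E\psi(\zeta)$ for all $\zeta\in\mathbb R^d$.

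For $\theta\in[0,1]$, start at $x_0=0$ and subtract $s\theta E\omega_\star$ from the hidden outputs at time zero. From time one onward, this is an unforced trajectory of (1), and $x_1$ depends continuously on $\theta$. Divide all preactivations and hidden outputs by $s$, and write $w=z-h$. By (8),

$$
z=R_n*w,\qquad w_t=\Psi(z_t)+\theta\mathbf 1_{\{t=0\}}E\omega_\star.
$$

Set $\mathcal M(\theta)=\sup_t\|w_t\|$. We will show that

$$
\mathcal M(\theta)\le M_0\quad\Longrightarrow\quad\mathcal M(\theta)\le M_0/2\ \text{ and }\ \theta\ne1.\tag{13}
$$

Assume $\mathcal M(\theta)\le M_0$. Then $\|z_t\|\le CM_0$ for all $t$. Let $I_t$ consist of all the sets $S_l^j$ together with the $\lfloor\delta n/2\rfloor$ coordinates of $z_t$ of largest modulus. For small $\rho$, we have $|I_t|\le\delta n$.

Outside $I_t$, every coordinate satisfies $|sz_{t,i}|\le CM_0\sqrt{\rho/\delta}$. Since $\psi(0)=\psi'(0)=0$, we can take $\rho$ so small that the part of $w_t$ outside $I_t$ has norm at most $\varepsilon$.

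Put $\omega_t=E^\top w_t$. By (12), the restriction of $z_t$ to $I_t$ equals $E(\Theta*\omega)_t+O(\varepsilon)$, uniformly in $t$ and $\theta$. The implied constant depends only on the system and the data of Step 2. It follows that

$$
w_t=E\psi\big((\Theta*\omega)_t\big)+\theta\mathbf 1_{\{t=0\}}E\omega_\star+O(\varepsilon).
$$

Multiply by $E^\top$ and use the boundedness of $\phi$. For sufficiently small $\varepsilon$, we obtain

$$
\omega_t-(\Theta*\omega)_t=\theta\mathbf 1_{\{t=0\}}\omega_\star+r_t,
\qquad
\|r_t\|\le C_0,
\qquad
\|w_t\|\le2\|\omega_t\|+1.\tag{14}
$$

Extend these bounded sequences by zero to negative times. Convolving (14) with the Laurent coefficients of $(I-\widehat\Theta)^{-1}$ gives $\sup_t\|\omega_t\|\le C_1(C_0+\|\omega_\star\|)$. Hence $\mathcal M(\theta)\le M_0/2$.

Next, multiply (14) by $\lambda_0^{-t}\ell^*$ and sum over $t\ge0$. The sums converge absolutely, and the left side vanishes. Therefore

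$$
\theta|\ell^*\omega_\star|\le\frac{C_0}{1-|\lambda_0|^{-1}}.
$$

By (11), this excludes $\theta=1$, which proves (13).

Suppose now that every trajectory of (1) converges to zero. The origin is locally exponentially stable, so convergence is uniform over the compact set $\{x_1(\theta):0\le\theta\le1\}$. Thus $\mathcal M$ is continuous. However, $\mathcal M(0)=0$, while (13) shows that $\mathcal M(1)>M_0$ and that $\mathcal M$ takes no value in $(M_0/2,M_0]$. This contradiction proves part 2.

As in App. A.3, a certifier for global attractivity would distinguish the null and planted models, contrary to Assumption H. ∎

## Appendix C. Proofs of Propositions 4 and 5

**Proof of Proposition 4.** For a bounded set $S\subset\mathbb R^n$, let

$$
a(S)=\sup_{x\in S}\|x\|,\qquad b(S)=n^{-1/2}\,\mathbb E\sup_{x\in S}\langle\chi,x\rangle,
$$

where $\chi$ is a standard Gaussian vector. For an independent Gaussian layer $W$, Chevet's inequality gives $\mathbb E\,a(WS)\le\sigma(a(S)+b(S))$. Conditioning on $\chi$ gives $\mathbb E\,b(WS)\le\sigma b(S)$. Applying $\phi$ increases neither $a$ nor, by Sudakov–Fernique, $b$. By induction,

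$$
F_r:=\frac1r\sup_{\|u\|\le r}\|f(u)\|
\quad\text{satisfies}\quad
\mathbb EF_r\le(L+2)\sigma^{L+1}.
$$

On the set $\{\max_l\|W_l\|\le3\sigma\}$, the function $F_r$ is bounded and Lipschitz in the weights, uniformly in $r$ and $n$. Gaussian concentration, applied to a bounded Lipschitz extension, gives

$$
\mathbb P\big(F_r>(L+2)\sigma^{L+1}+\varepsilon\big)\le Ce^{-cn}.
$$

For the ReLU, one radius suffices by homogeneity. For saturating $\phi$, take a union bound over a geometric grid of ratio $1+\varepsilon$ covering $[1/n,n]$. For $\|u\|\ge n$, use $\|f(u)\|\le C\sqrt n$. For $\|u\|\le1/n$, use $f(u)=W_{L+1}\cdots W_1u+o(\|u\|)$ and the same estimate for the identity activation.

Thus, for every $\varepsilon'>0$, w.h.p. $\|f(u)\|\le((L+2)\sigma^{L+1}+\varepsilon')\|u\|$ for all $u$. Since $(L+2)g<1$, the small-gain inequality gives $\sum_{t\ge0}\|x_t\|^2\le C\|x_0\|^2$. Applied from every starting time, this shows that the tail sums shrink by a factor $1-1/C$ at each step. This proves exponential stability. ∎

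**Proof of Proposition 5.** For part 1, choose a real $\lambda_0>1$ with $\sigma^{L+1}|G(\lambda_0)|K_L>1$, and put $\tau_0=G(\lambda_0)$. The construction of (9) now needs only a sign in place of a phase, so the $u_l$ may be taken real. A nonzero real solution of (10) gives $h_l=\alpha_lu_l$ and $z=\mathcal L(\tau_0)h$, with $z_l-h_l\perp h_l$.

Consider the signal

$$
h_{l,t}=\lambda_0^th_l,\qquad x_0=\big((\lambda_0I-\mathbf A)^{-1}\mathbf B\big)\otimes\sigma\mathsf c_{L+1}h_L.
$$

It satisfies $x_t=\lambda_0^tx_0$ and $z_{l,t}=\lambda_0^tz_l$. With $\zeta=(\lambda_0^t)_{t<T}$ and $p_\pm=(\pm\zeta,\phi(\pm\zeta))$, we have

$$
\Sigma_l=\|h_l\|^2p_+p_+^\top+\|z_l-h_l\|^2p_-p_-^\top\in\mathcal C_T.
$$

Inequality (3) extends to direct sums of signals, so it is infeasible for $\kappa\le\lambda_0^T$. Hence $\mu_*\ge\lambda_0>1$.

For part 2, the identity $\phi(a)-\phi(-a)=a$ gives $f(x)-f(-x)=W_2W_1x$. When the weight norms are bounded, two steps of the loop therefore give

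$$
x_{t+2}=x_t-\epsilon(2I+W_2W_1)x_t+O(\epsilon^2\|x_t\|),
$$

uniformly over hidden rotations. By (6),

$$
\big\|e^{-r(2I+\sigma^2\mathsf c_2\mathsf c_1)}\big\|\le(1+2r\sigma^2)e^{-r(2-\sigma^2)}.
$$

Fix $r$ such that the right side is below $1/4$. Truncating the exponential series and applying Theorem 1 shows that $\|e^{-r(2I+W_2W_1)}\|\le1/3$ w.h.p. The error estimate for Euler's method now gives $\Lambda_T\le1/3+O(\epsilon)$ w.h.p., for $T=2\lceil r/\epsilon\rceil$. For small $\epsilon$, Theorem 2 yields $\kappa_T<1$, and hence $\mu_*<1$. ∎
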